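# LinZip: Entropy-Optimal Compression of Markov Sources via Linear-Size, Logarithmic-Depth Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving a model from losslessly compressed weights saves I/O at the price of decompression, and better compression usually costs more work. We study how much of this tradeoff is inherent. For every fixed memoryless or Markov source with positive probabilities, we construct a prefix-free code, LinZip, that exceeds the information content of every $n$-symbol string by at most $1+o(1)$ bits. Its encoder and decoder are Boolean circuits of size $O(n)$ and depth $O(\log n)$, so reaching the entropy takes only a constant number of gates per symbol.

Data movement behaves differently. Suppose a non-uniform memoryless source is decoded on a two-dimensional mesh, with one symbol per cell and a fixed memory layout. At redundancy $\varepsilon$ per symbol and failure probability $\varepsilon$, the optimal expected traffic is $\Theta(\sqrt{\log(1/\varepsilon)})$ bit-hops per symbol.

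Finally, for independent experts and requests that do not depend on the weights, caching prefixes of LinZip files nearly matches every coded caching scheme in expected memory and I/O. All results are asymptotic.

## 1. Introduction

Mixture-of-Experts (MoE) models often exceed the memory of an edge device, so experts must be fetched from storage during inference. Lossless compression reduces this traffic without changing the model. ZipMoE (Yang et al., 2026) compresses the exponent bits of each expert, decompresses them on parallel CPU threads, and caches experts in several compression states.

Its measurements show a tension. LZ4HC shrinks the weights to 74% of their size and ZSTD to 68%, against an entropy bound of about 66%. Yet the weaker compressor gives slightly lower latency in most of the reported settings, because it decodes faster. Parallelism also has a price, since it comes from cutting each tensor into separately compressed shards. These observations raise a question that does not depend on any particular compressor:

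*How much must a parallel decompressor pay to reach the entropy?*

We answer it for three resources.

**Logic.** The cost per symbol is bounded. For any fixed Markov source with positive probabilities, the whole tensor can be coded within two bits of its information content by circuits of linear size and logarithmic depth (Theorem 3.4 and Corollary 3.5). The circuits are explicit, deterministic, and correct on every input. One file can therefore be decoded by any number $W$ of workers in $O(n/W+\log n)$ gate steps.

**Data movement.** The cost per symbol is unbounded, and we find its exact order. For a non-uniform memoryless source on a planar mesh, with redundancy and failure probability $\varepsilon$, it is $\Theta(\sqrt{\log(1/\varepsilon)})$ (Theorem 3.6). The lower bound allows any code, any fixed memory layout, and unlimited local computation.

**Caching.** For independent experts and requests independent of the weights, coding across experts gives essentially no advantage in expected memory or I/O. It suffices to cache a prefix of each LinZip file (Theorem 3.7).

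## 2. Background and Motivation

### 2.1 Weights as a Source

Logarithms are binary. A *model* consists of an alphabet $\Sigma$ of size $\sigma\ge2$, a finite state set $\mathcal S$, a start state $s_0$, and an update rule $s_t=\delta(s_{t-1},x_t)$. A *table* $\theta$ gives a distribution $\theta(\cdot\mid s)$ on $\Sigma$ for each state, and
$$P_\theta(x)=\prod_{t=1}^n\theta(x_t\mid s_{t-1}).$$
This covers Markov sources of every fixed order. With one state it is the memoryless model behind ZipMoE's entropy bound. Hidden constants may depend on the model, and on the table when it is fixed. Circuits have fan-in two.

### 2.2 The Cost of Existing Coders

**Precision.** Arithmetic coding (Rissanen, 1976) and asymmetric numeral systems (Duda, 2013) achieve constant total redundancy by updating a $\Theta(\log n)$-bit register once per symbol. The fast codes of Ryabko (1994) also use more bit operations per symbol as the redundancy falls.

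**Constant-time decoding.** Horacsek et al. (2025) sample dyadic product distributions in $\mathsf{NC}^0$ from $(H+\varepsilon)n$ bits, where $H$ is the entropy per symbol, at a cost that depends on $\varepsilon$. For biased bits, they obtain overhead $\sqrt n\,\mathrm{polylog}\,n$ in the cell-probe model, where computation is free. To our knowledge, no earlier code combines constant total redundancy with linear-size encoding and decoding circuits.

### 2.3 Data Movement and Caching

Grover (2015) measures energy by bits times distance and proves lower bounds for channel codes, where the obstacle is noise. Our obstacle is that information content fluctuates from region to region. This connects decompression to the random matching theorem of Ajtai, Komlós and Tusnády (1984), whose method we adapt.

For one static cache and independent files, coding is known not to help (Niesen and Maddah-Ali, 2017; Wang et al., 2016). Theorem 3.7 is a short extension to caches that change over time.

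## 3. LinZip Design

### 3.1 System Overview

Rounding probabilities to constant precision generally loses a linear number of bits. LinZip postpones all rounding until little data remains to be modeled. It has three stages:

1. Each block is split, exactly, into a short *header* and a *payload* that is uniform given the header.
2. The variable-length payloads are packed together.
3. The few headers are coded with high precision.

Blocks have length $B=2^\kappa$, the least power of two above $(\log n)^C$, for a large absolute constant $C$. Each of the fewer than $B$ leftover symbols forms a block of length one. There are $N\le 2n/B$ blocks for large $n$. Put $w=\lceil3\log n\rceil$.

### 3.2 Header Hierarchy

The first stage applies the power-of-two splitting of Elias (1972) recursively, in the spirit of Peres (1992) and Blume-Kohout et al. (2014).

A *path* is a start state together with a string. Its *signature* records its start state, its end state, and how often it uses each pair $(s,a)\in\mathcal S\times\Sigma$. Paths with equal signatures have equal probability under every table.

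We define a set $\mathcal H_i$ of headers for paths of length $2^i$. Each header $h$ has a signature and two integers $e(h)$ and $j(h)$. At level $0$, each path is its own header, with $e=j=0$. For $i\ge1$:

1. Take all pairs $(h',h'')\in\mathcal H_{i-1}^2$ such that $h'$ ends where $h''$ starts.
2. Classify them by their combined signature and by $j(h')+j(h'')$.
3. Split each class into groups whose sizes are the distinct powers of two in the binary expansion of the class size.
4. Make each group a header $h\in\mathcal H_i$. If it has $2^e$ pairs, set $e(h)=e$ and $j(h)=j(h')+j(h'')+e$. Label its pairs by the $e$-bit strings, which we call *tags*.

A path receives the header and tag of the pair formed by the headers of its halves. Conversely, a header and a tag determine both child headers. A block can thus be recovered from its root header and its tags, one level at a time.

**Lemma 3.1.** *Exactly $2^{j(h)}$ paths have header $h$, and the tags of each total $j(h)$ bits. There is an integer $c$, depending only on the model, such that $|\mathcal H_i|\le2^{c(i+1)}$ and $e(h)\le2ci$ for all $h\in\mathcal H_i$.*

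*Proof.* The first sentence follows by induction on the level. It implies $e(h)\le j(h)\le2^i\log\sigma$. A header is determined by its signature, $j$ and $e$, so
$$|\mathcal H_i|\le|\mathcal S|^2(2^i+1)^{|\mathcal S|\sigma}(2^i\log\sigma+1)^2 .$$
Finally, $2^{e(h)}\le|\mathcal H_{i-1}|^2$ for $i\ge1$. ∎

### 3.3 Payload Packing

We move bits with the following tool, proved in Appendix A.

**Lemma 3.2 (Transfer).** *For all $A,A'\subseteq\{1,\dots,m\}$ of equal size, one can choose a bijection $A\to A'$ so that the following holds. Given the indicator vectors of $A$ and $A'$, circuits of size $O(m)$ and depth $O(\log m)$ carry one bit per element along this bijection, in either direction. Unmarked outputs are zero.*

Give each level-$i$ node of a full block $2ci$ slots, and mark the $e(h)$ slots that hold its tag. Let $\lambda_i$ be the number of marked slots at level $i$. The levels from $i$ upward have
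$$S_i=\sum_{l=i}^{\kappa}2cl\,B/2^l=O(iB/2^i)$$
slots in total. Put $o_i=\sum_{l>i}\lambda_l$. A transfer of size $S_i$ sends the level-$i$ tags to positions $o_i+1,\dots,o_i+\lambda_i$. The bitwise OR of these outputs is the block's payload, which has length $j(h)$ for root header $h$.

Putting the higher levels first has two effects. The transfer sizes sum to $O(B)$. Also, the level-$i$ transfer depends only on headers at levels $i$ and above, which the decoder knows when it reaches that level.

### 3.4 Parallel Header Coding

Fix a start state and a block length. Header $h$ has probability $\pi(h)=2^{j(h)}P(h)$, where $P(h)$ is the common probability of its paths. Let $T=\max(|\mathcal H_0|,|\mathcal H_\kappa|)=\mathrm{polylog}\,n$, and set
$$f(h)=\lceil(2^w-T)\,\pi(h)\rceil .$$
These integers sum to at most $2^w$. We can therefore assign the headers disjoint intervals $[F(h),F(h)+f(h))$ inside $[0,2^w)$.

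We write a header as a $w$-bit word in its interval, so all headers sit at fixed positions. The choice of word within the interval carries payload, as in bits-back coding (Frey and Hinton, 1997). The next lemma converts payload bits into these choices, using the spill-over idea of Pătraşcu (2008).

**Lemma 3.3 (Radix conversion).** *Let $2\le N\le n$. Integers $f_1,\dots,f_N\in[1,2^w]$ determine an integer $D\le Nw$ with*
$$D\ge\sum_i\log f_i-1-O(N2^{-w}),$$
*a set of $D$ marked slots, and an injection from the contents of these slots into $\prod_i\{0,\dots,f_i-1\}$. The marks, the injection, and its inverse have circuits of size $N(\log n)^{c_0}$ and depth $O(\log n)$, for an absolute constant $c_0$.*

**Algorithm 1: LinZip encoding**

1. Compute the root header $h_i$ and the payload of each block. Let $J=\sum_i j(h_i)$.
2. Apply Lemma 3.3 to $f_i=f(h_i)$ to obtain $D$ marked slots.
3. Add $\max(D-J,0)$ zero bits to the payload bits. With one transfer, move all these bits into the $D$ slots and a *tail* of length $\max(J-D,0)$.
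4. Convert the slot contents into digits $z_i<f_i$.
5. Output the $w$-bit words $F(h_i)+z_i$, followed by the tail.

The encoder also reports the codeword length $\ell(x)$ in binary. The decoder receives the codeword followed by arbitrary bits.

**Theorem 3.4.** *Fix a model. For all large $n$ there are encoding and decoding circuits of size $O(n)$ and depth $O(\log n)$, constructible in polynomial time, with the following property. They take as auxiliary input any table $\theta$ whose entries are positive multiples of $2^{-w}$, and they implement a prefix-free code on $\Sigma^n$ with*
$$\ell(x)\le\max\Big\{\log\frac1{P_\theta(x)}+1+\frac1n,\ \frac n{\log n}\Big\}\qquad\text{for every }x.$$

**Corollary 3.5.** *With the same size and depth, for large $n$:*

*(a) For any fixed table with positive real entries, $\ell(x)\le\log(1/P_\theta(x))+1+2/n$ for every $x$. In particular, the expected length is within two bits of the entropy.*

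*(b) With no table supplied, $\ell(x)\le\max\{\min_\theta\log(1/P_\theta(x)),\ n/\log n\}+O(\log n)$ for every $x$.*

The proofs are in Appendix B. It also shows that the order of the size, and of the encoder's depth, cannot be improved.

### 3.5 Decompression on a Mesh

Gate counts ignore how far bits travel. To measure this, consider an $L\times L$ mesh with $n=L^2$ cells, where $L\ge1/\varepsilon$ is a power of two. Cell $v$ must output a symbol $x_v$. The symbols are independent with distribution $p$ and entropy $H$. An *$\varepsilon$-scheme* consists of the following.

- **Layout.** Cell $v$ has a fixed number $m_v$ of memory bits, with $\sum_vm_v\le n(H+\varepsilon)$. An arbitrary encoder fills them as a function of $x$.
- **Decoder.** Each cell runs its own deterministic program, with unlimited local computation. It may send a bit to a neighbor or wait for the next bit from a named neighbor. There is no clock, so silence carries no information.
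- **Correctness.** With probability at least $1-\varepsilon$, every output is correct.

The *traffic* of a scheme is the expected total number of bits sent between neighbors, divided by $n$. Let $\mathcal T(\varepsilon)$ be its infimum over all mesh sizes and $\varepsilon$-schemes.

**Theorem 3.6.** *For every fixed non-uniform $p$ with positive entries,*
$$\mathcal T(\varepsilon)=\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\qquad\text{as }\varepsilon\to0 .$$

The upper bound uses the header hierarchy with a different placement of the tags. Both bounds are proved in Appendix C.

### 3.6 Prefix Cache Management

Let the experts $X_1,\dots,X_k$ be independent, each consisting of $n$ symbols from a fixed source as in Corollary 3.5(a). Fix a sequence of requested sets of experts that does not depend on the weights.

A *coded scheme* starts with an empty cache $Z_0$. At step $t$ it reads $Y_t$, which may be any function of all the weights. From $(Z_{t-1},Y_t)$ it must recover the requested experts and compute its next cache $Z_t$. We charge it only the information-theoretic minimum: $H(Z_t)$ for memory and $H(Y_t\mid Z_{t-1})$ for I/O.

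A *prefix scheme* knows the length of each expert's LinZip file and caches a prefix of each file.

**Theorem 3.7.** *For every coded scheme there is a prefix scheme that, at every step $t$,*

- *holds at most $(1+O(1/n))\,H(Z_t)$ bits in expectation, and*
- *reads at most $(1+O(1/n))\,H(Y_t\mid Z_{t-1})+k$ bits in expectation.*

*It is online whenever the coded scheme is, and it decodes each requested expert with $O(n)$ gates.*

The proof is in Appendix D.

## 4. Discussion

**Practical scope.** We report no implementation. The circuits use expanders and sorting networks, and their constants are large and grow with the alphabet. Theorem 3.4 shows that the gate count need not grow as redundancy vanishes. It does not show that LinZip outperforms existing software. Theorems 3.4 and 3.6 use different layouts, and we do not claim that one decoder attains both bounds.

**Other sources and costs.** Hidden-state sources and correlated experts are outside our assumptions. Theorem 3.6 bounds the average link load, and the optimal maximum load remains open.

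## 5. Conclusion

For Markov sources, optimal lossless compression needs only constant logic per symbol and logarithmic depth. For memoryless sources on a planar mesh, approaching the entropy does have a growing cost in data movement, of order $\sqrt{\log(1/\varepsilon)}$ per symbol.

## Appendix A. LinZip's Transfer Circuit

Lemma 3.2 is a reversible form of compaction. The published compaction circuits for general payloads carry factors depending on $\log^*m$ (Asharov et al., 2021; Koucký and Král, 2021; Lin and Shi, 2022), so we include a proof. The recursion follows Pippenger (1996), and the two-phase plan follows Lin and Shi. We keep the control circuit linear by running it on successive quotients of one expander.

**Networks.** We build an acyclic network of bounded degree, size $O(m)$ and depth $O(\log m)$. A control circuit reads only the marks and switches on vertex-disjoint paths. Bits can then follow these paths in either direction at $O(1)$ gates per edge.

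**Expanders.** Let $V_k=(\mathbb Z/2^k)^2$. Consider the maps sending $(x,y)$ to
$$(x\pm2y,\,y),\quad(x\pm(2y+1),\,y),\quad(x,\,y\pm2x),\quad(x,\,y\pm(2x+1)).$$
They define an 8-regular graph whose second eigenvalue is at most $5\sqrt2$, for every $k$. This is the Gabber–Galil theorem (see Hoory et al., 2006, §8).

Add eight copies of the identity and take all compositions of a sufficiently large fixed length. This gives permutations $\Gamma_1,\dots,\Gamma_d$ of $V_k$, with $d$ a constant divisible by 8. They commute with the reduction $V_k\to V_{k-1}$, and their average has norm at most $\nu=2^{-11}$ on mean-zero functions. Hence the fraction of pairs $(v,\Gamma_u v)$ going from a set of density $\alpha$ to a set of density $\beta$ is within
$$\nu\sqrt{\alpha\beta}\quad\text{of}\quad\alpha\beta.\tag{1}$$
By padding, assume $m=d\,4^k$.

**Lemma A.1 (Shrinker).** *For $k\ge1$ there is a bounded-degree bipartite graph from $m$ inputs to $m/4$ outputs, with input degree $d/4$, such that the following holds. For each $\tau\ge1$, a circuit of size $O(m)$ and depth $O(\tau)$ takes a set $S$ of inputs of density at most $2^{-10}$ and matches all but $2^{-\tau}m$ of them to distinct adjacent outputs. For $\tau=k+1$ it matches all of $S$.*

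*Proof.* Regard input $(v,u)$ as an edge from a left copy of $v$ to a right copy of $\Gamma_uv$. Give each of the $2\cdot4^k$ vertices $d/8$ outputs, adjacent to its incident edges. It suffices to assign the edges of $S$ to endpoints, with at most $d/8$ per vertex. Constant-size circuits then choose the outputs.

Call a vertex *heavy* if it meets more than $d/8$ edges of $S$. Assign each edge of $S$ that has a non-heavy endpoint to such an endpoint. If $S$ has density $\rho$, then the heavy vertices have density at most $8\rho$ on each side. By (1), the remaining edges have density at most
$$64\rho^2+8\nu\rho\le\rho/8.$$
Reduce these edges to $V_{k-1}$. Reduction is four-to-one, so their image has density at most $\rho/2$. Solve that instance recursively, and let each remaining edge choose the same side, left or right, as its image.

A non-heavy vertex receives at most $d/8$ edges by definition. A heavy vertex receives only recursively assigned edges. Reduction maps its $d$ incident edges bijectively to those of its image, so by induction it also receives at most $d/8$.

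Each level has constant depth, and the level sizes decrease geometrically. If we stop after $\tau$ levels, the unassigned edges lie in the preimage of a set of density at most $2^{-\tau}\rho$. On $V_0$ no vertex is heavy, so $k+1$ levels assign every edge. ∎

**Proof of Lemma 3.2.** Bounded $m$ is trivial, so let $m$ be large. Put $r=\lceil\log_4\log m\rceil$. Choose $R=O(\log\log m)$ with $2\cdot4^{-R}d^r\le2^{-10}$, and put $\tau=2R+12$.

*Phase 1 links almost all marks.* Stage $q=0,\dots,R-1$ has two arrays of size $m_q=m/4^q$. Initially they are marked by $A$ and $A'$. Go through the $d^2$ perfect matchings
$$(v,u)\mapsto(\Gamma_av,\ u+a'\bmod d),\qquad 1\le a,a'\le d,$$
between the arrays, linking two marks whenever both are still free. Then apply Lemma A.1 to the free marks on each side. Their images are the marks of the next stage.

We check that the lemma applies. The union of the matchings also satisfies (1), and it has no edge between the two free sets. So one of them has density at most $\nu$. Their sizes differ only through marks dropped by earlier shrinkers, hence by at most $2^{1-\tau}m\le2^{-11}m_q$. Both densities are therefore at most $2^{-10}$.

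Each link completes a path from $A$ to $A'$, running through the target-side shrinkers in reverse. At most $m_R+2^{1-\tau}m\le2\cdot4^{-R}m$ marks remain unlinked on each side, and the two numbers are equal. We identify them by sending a 1 from each link back along its path. This phase has size $O(m)$ and depth $O(R\tau)=O(\log m)$.

*Phase 2 links the rest.* On each side, use a fresh chain of $r$ shrinkers. Let $U_0$ be the unlinked set, and let $U_{q+1}$ contain all neighbors of $U_q$. Each step multiplies the density by at most $d$, so every $U_q$ has density at most $2^{-10}$.

These sets are computed in depth $O(r)$. We then match every $U_q$ completely into $U_{q+1}$, in parallel for all $q$, in depth $O(\log m)$. The composed matchings route $U_0$ into an array of size at most $m/\log m$.

Sort this array by its marks using the logarithmic-depth network of Ajtai, Komlós and Szemerédi (1983), which here has $O(m)$ comparators. The marks on both sides now occupy the same initial positions, and we link corresponding positions. ∎

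## Appendix B. Theoretical Analysis of the LinZip Code

We use three standard facts.

**(F1)** Counting the ones among $m$ bits, converting a number at most $m$ to unary, and computing $m$ prefix products in a fixed finite monoid each take size $O(m)$ and depth $O(\log m)$ (Ladner and Fischer, 1980; Koucký and Král, 2021, §3).

**(F2)** Iterated sums, iterated products, and division with remainder, on integers of total length $m$, have polynomial-time constructible circuits of size $\mathrm{poly}(m)$ and depth $O(\log m)$ (Beame et al., 1986).

**(F3)** Given a table of $M\ge2$ records of $b\ge\log M$ bits, $q$ predecessor queries can be answered in size $O((q+M)\,b\log^2M)$ and depth $O(\log^2M\log 2b)$.

Fact (F3) is mass production by sorting (cf. Paul, 1976). Take the queries $M$ at a time and sort them together with the table, using Batcher's network. Copy each record to the queries that follow it by a prefix computation, and then sort back.

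**Proof of Lemma 3.3.** Build a tree on $N$ leaves with height $O(\log n/\log\log n)$, in which internal nodes have between $2$ and $\lceil\log n\rceil$ children. Leaf $i$ has *range* $f_i$. At an internal node, let $R$ be the product of the children's ranges.

- A non-root node marks $a=\max(0,\lfloor\log R\rfloor-w)$ slots and has range $\lfloor R/2^a\rfloor<2^{w+1}$.
- The root marks $a=\lfloor\log R\rfloor$ slots and has range $1$.

The root starts with digit $0$. A node with digit $z$ and slot contents $u<2^a$ forms $z2^a+u<R$, and expands this number in mixed radix to obtain its children's digits. The process can be inverted from the leaves upward, so it is injective.

At every internal node, $2^a$ times the range is at most $R$. It is at least $(1-2^{-w})R$ at a non-root node, and at least $R/2$ at the root. Let $D$ be the total number of marked slots. Multiplying over the fewer than $N$ internal nodes gives
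$$\tfrac12(1-2^{-w})^N\prod_if_i\le2^D\le\prod_if_i .$$
Each node handles $O(\log^2n)$ bits. By (F2) it has size $(\log n)^{O(1)}$ and depth $O(\log\log n)$, which gives the stated bounds. ∎

**Proof of Theorem 3.4.** Take $C=\max(c_0+1,3)$.

*Length.* We have $\ell(x)=\max\{Nw,\ Nw+J-D\}$, and $Nw\le n/\log n$ for large $n$. Since $\prod_i\pi(h_i)=2^JP_\theta(x)$,
$$
\begin{aligned}
Nw+J-D&\le\sum_i\log\frac{2^w}{f(h_i)}+J+1+O(N2^{-w})\\
&\le\sum_i\log\frac1{\pi(h_i)}+J+1+O(NT2^{-w})\\
&\le\log\frac1{P_\theta(x)}+1+\frac1n .
\end{aligned}
$$

*Decoding.* For each of the $N$ words and each possible start state, look up the header whose interval contains the word, using an arbitrary default if there is none. The end states of these headers define one map $\mathcal S\to\mathcal S$ per block. Prefix composition from $s_0$ gives the true start states. These determine every $h_i$ and $z_i$.

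The decoder now computes $J$, $D$, and the marks of the global transfer. It inverts the radix conversion and this transfer to recover the payloads. Within each block, for $i=\kappa,\dots,1$, it inverts the level-$i$ transfer and uses the tags to look up the level-$(i-1)$ headers. Level $0$ gives $x$.

No bit after position $\ell(x)$ affects the result. Hence the code is prefix-free.

*Size and depth.* The same accounting applies in both directions. By Lemma 3.1, the level-$i$ table has $2^{O(i)}\le\mathrm{polylog}\,n$ records of $O(i)$ bits. It receives at most $n/2^i$ queries, so (F3) gives size $O(ni^3/2^i)$. The intervals $(F,f)$ are computed once from $\theta$, exactly, by (F2).

| Component | Size | Depth |
|---|---|---|
| State sequences, $J$, $D$, global marks | $O(n)$ | $O(\log n)$ |
| Hierarchy lookups | $\sum_iO(ni^3/2^i)=O(n)$ | $(\log\log n)^{O(1)}$ |
| Marks and transfers within blocks | $\sum_iO(ni/2^i)=O(n)$ | $O((\log\log n)^2)$ |
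| Computing the intervals | $\mathrm{polylog}\,n$ | $O(\log\log n)$ |
| Interval lookups | $Nw(\log\log n)^{O(1)}=o(n)$ | $(\log\log n)^{O(1)}$ |
| Radix conversion | $N(\log n)^{c_0}=o(n)$ | $O(\log n)$ |
| Global transfer | $O(n)$ | $O(\log n)$ |

Every component is constructible in polynomial time. ∎

**Proof of Corollary 3.5.** In each distribution $\theta(\cdot\mid s)$, round every entry except one largest entry up to a positive multiple of $2^{-w}$. Adjust that largest entry so the sum is one. No entry shrinks below $1-\sigma^22^{-w}$ times its value, so $\log(1/P_\theta(x))$ grows by at most $O(n^{-2})$.

For (a), every entry of the fixed table is less than one. Thus $\log(1/P_\theta(x))=\Omega(n)$ uniformly in $x$, and the term $n/\log n$ is inactive.

For (b), first write the counts of all pairs $(s,a)$ in $O(\log n)$ bits. Both circuits derive from these counts the rounded table of empirical frequencies, using (F1) and (F2). Before rounding, this table maximizes $P_\theta(x)$. ∎

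*Remark (optimality).* Take a non-uniform memoryless source, with largest probability $p_{\max}$. Suppose $\ell(x)$ depended on only $o(n)$ symbols. Setting the others to the likeliest letter would give $\ell(x)\le n\log(1/p_{\max})+o(n)$ for every $x$, which is below the entropy. So the $O(\log n)$ bits of $\ell(x)$ depend on $\Omega(n)$ inputs. This forces encoder size $\Omega(n)$ and depth $\Omega(\log n)$.

## Appendix C. Theoretical Analysis of Mesh Decompression

### C.1 Upper Bound

The *even spread* of $M$ bits over a dyadic square gives its four children $\lfloor(M+r)/4\rfloor$ bits, for $r=0,1,2,3$, and continues recursively. Each subsquare's share is monotone in $M$ and differs from its proportional share by less than one.

**Lemma C.1 (Delivery).** *Let $g$ be a power of two and $K\ge2$. Suppose the cells of a $g\times g$ mesh hold an even spread of $M$ bits, and each knows its own demand. The demands are i.i.d. in $\{0,\dots,K\}$. There is a protocol that aborts if the total demand exceeds $M$, and otherwise gives each cell as many bits as it demands, using no bit twice. The assignment depends only on the demands. The expected traffic is $O(K\sqrt{\log2g})$ per cell.*

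*Proof.* Messages follow a fixed schedule and fixed routes. A message of $r$ bits is sent in self-delimiting form, using $2r+1$ bits. Each dyadic square has a corner cell as its *hub*. Passing counts up or down the quadtree costs $\sum_rO((r+\log K)2^{-r})=O(\log K)$ per cell.

First sum the demands and broadcast whether to abort. If not, each cell keeps only its share of the even spread of the total demand. Monotonicity guarantees that it has enough bits.

Now suppose a square of side $s=2^q>1$ holds the even spread of its own total demand. Divide it into tiles of side $s'=2^{\lfloor7q/8\rfloor}$. They form a $g'\times g'$ grid with $g'\le2s^{1/8}$. The hub collects the tile demands and computes a minimum-cost integral shipment plan from surplus tiles to deficit tiles.

Surplus tiles gather their excess along their quadtrees and ship it. Deficit tiles scatter what they receive. By monotonicity, each tile can end with the even spread of its own demand, and we recurse in every tile.

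Describing the plan and delimiting the shipments costs $O(g'^4s\log(Ks))=O(s^2\log K)$. Gathering and scattering add $O(s')$ hops to each shipped bit, which changes the cost of the plan by a constant factor.

The optimal plan costs no more than any real-valued flow on the tile grid with the same net outflows. Rounding of the shares contributes $O(g'^2s)$. For the rest we use the electrical flow, a discrete form of the method of Ambrosio et al. (2019).

Let $\Lambda$ be the Laplacian of the tile grid and $\Lambda^+$ its pseudoinverse. Its eigenvalues are
$$4\sin^2\frac{\pi a}{2g'}+4\sin^2\frac{\pi b}{2g'}\ge\frac{4(a^2+b^2)}{g'^2},\qquad0\le a,b<g'.$$
Hence $\operatorname{tr}\Lambda^+=O(g'^2\log g')$. Tile demands are i.i.d. with variance at most $K^2s'^2$. The electrical flow $\Phi$ that equalizes them therefore satisfies
$$\mathbb E\sum_e\Phi_e^2\le K^2s'^2\operatorname{tr}\Lambda^+ .$$
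There are at most $2g'^2$ edges, each of length $s'$. By Cauchy–Schwarz, the expected cost is $O(Ks^2\sqrt q)$.

One recursion step thus costs $O(K\sqrt q)$ per cell. Since $q$ decreases geometrically, the lemma follows. ∎

**Proof of the upper bound in Theorem 3.6.** Choose $L\in[\varepsilon^{-3},2\varepsilon^{-3})$. Apply the header hierarchy to all $n$ symbols as one block, listing the cells in quadtree order. Each dyadic square of side $2^{\lceil i/2\rceil}$ then contains one or two level-$i$ nodes, whose headers will be held by its hub.

Store the root header explicitly in $O(\log n)$ bits. The total tag length $\lambda_i$ at level $i$ is a sum of $n/2^i$ independent terms in $[0,2ci]$, so its variance is $O(n)$. Reserve $\lceil\mathbb E\lambda_i+n^{3/4}\rceil$ bits for this level, evenly spread over its hubs. By Chebyshev's inequality, some level overflows with probability $O(n^{-1/2}\log n)\le\varepsilon$.

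The root header $h$ satisfies $2^{j(h)}P(x)\le1$. Thus $\sum_i\mathbb E\lambda_i=\mathbb E\,j(h)\le nH$, and the total memory is at most
$$nH+O(n^{3/4}\log n)\le n(H+\varepsilon).$$

Decode from the top level down. At level $i$, each hub knows its headers and hence its demand. These demands are i.i.d. and at most $4ci$. Run Lemma C.1 on the grid of hubs, compute the child headers from the tags, and send them to their hubs. The encoder knows all demands, so it can place each tag bit where the protocol will fetch it. It does so up to the first overflowing level, if any, where the decoder aborts.

Level $i$ has $O(n/2^i)$ hubs, spaced $O(2^{i/2})$ apart. The traffic is therefore
$$\sum_iO\big(i\,2^{-i/2}\sqrt{\log L}\big)=O\big(\sqrt{\log(1/\varepsilon)}\big).\qquad∎$$

### C.2 Lower Bound

Put $\iota_v=\log(1/p(x_v))$ and $\xi_v=\iota_v-H$. The $\xi_v$ are i.i.d., bounded, and centered. Their variance is positive because $p$ is not uniform. Let $k=\lfloor\frac12\log(1/\varepsilon)\rfloor\ge2$ and $b=2^k$, so that $b^2\le1/\varepsilon\le L$.

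We first build a Lipschitz function that correlates with $\xi$, following Ajtai, Komlós and Tusnády. To use it against arbitrary codes, we also need it to reveal little about $x$. For this reason we use only the scales between $b$ and $b^2$.

**Lemma C.2.** *There is a function $\varphi$ on the cells, determined by $x$, such that:*

1. *$|\varphi_v|\le b^2$, and $|\varphi_u-\varphi_v|\le2$ for neighbors $u,v$;*
2. *$\mathbb E\varphi_v=0$ for every $v$;*
3. *the entropy of $\varphi$ is at most $n/b^2$;*
4. *$\mathbb E\sum_v\varphi_v\xi_v=\Omega(n\sqrt k)$.*

*Proof.* We define $\varphi$ on $[0,L]^2$ and evaluate it at cell centers. For a dyadic square $Q$, let $\xi(Q)=\sum_{v\in Q}\xi_v$, and let $\mathrm{pyr}_Q(z)$ be the $\ell_\infty$ distance from $z$ to the complement of $Q$. Fix two children $Q^+$ and $Q^-$ of each square, and put
$$\psi_Q=\mathrm{pyr}_{Q^+}-\mathrm{pyr}_{Q^-},\qquad\Delta_Q=\xi(Q^+)-\xi(Q^-).$$

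Let $\eta=\gamma/\sqrt k$, where $\gamma\in(0,1]$ is chosen below. Start from $\varphi=0$, and process the $k$ scales $s=b^2/2,\,b^2/4,\dots,b$.

At scale $s$, consider each dyadic square $Q$ of side $2s$. A diagonal of a larger dyadic square can cross $Q$ only along a diagonal of $Q$. So the current $\varphi$ is affine on each of the four triangles cut out by the diagonals of $Q$. Call $Q$ *active* if $|\nabla\varphi|\le1$ on all four. In that case, add $\eta\,\mathrm{sign}(\Delta_Q)\,\psi_Q$ to $\varphi$, where $\mathrm{sign}(0)=0$.

The gradient never exceeds $1+\eta\le2$, and $|\varphi|\le\sum_ss/2\le b^2$. This proves (1). The function is determined by at most $\sum_sn/(4s^2)\le n/(3b^2)$ coefficients in $\{-1,0,1\}$. This proves (3).

Let $\mathcal F_s$ be generated by the sums $\xi(Q')$ over dyadic squares $Q'$ of side $s$. The function built before scale $s$ is $\mathcal F_{2s}$-measurable. Swapping the contents of $Q^+$ and $Q^-$ shows that
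$$\mathbb E[\mathrm{sign}(\Delta_Q)\mid\mathcal F_{2s}]=0.$$
Thus $\varphi(z)$ evolves as a martingale, which proves (2).

At a generic point, $\nabla\varphi(z)$ is also a martingale, with increments of norm at most $\eta$. Its second moment is at most $k\eta^2=\gamma^2$. Applying Markov's inequality on each of the four triangles shows that $Q$ is inactive with probability at most $4\gamma^2$.

We have $\|\Delta_Q\|_2=\Theta(s)$ and $\|\Delta_Q\|_4=O(s)$. Hölder's inequality gives $\mathbb E|\Delta_Q|\ge c_1\|\Delta_Q\|_2$, where $c_1\in(0,1]$ depends only on $p$. Take $\gamma=c_1/4$. By Cauchy–Schwarz,
$$\mathbb E\big[|\Delta_Q|\,\mathbf 1_{Q\text{ active}}\big]\ge(c_1-2\gamma)\|\Delta_Q\|_2=\Omega(s).$$

Let $\mu_s\ge s/16$ be the average height of a pyramid of side $s$ over its cell centers. Exchangeability within $Q^+$ and $Q^-$ gives
$$\mathbb E\Big[\sum_v\psi_Q(v)\xi_v\ \Big|\ \mathcal F_s\Big]=\mu_s\Delta_Q.$$
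The coefficient of $\psi_Q$ is $\mathcal F_s$-measurable, so $Q$ contributes $\Omega(\eta s^2)$ to $\mathbb E\sum_v\varphi_v\xi_v$. Summing over $n/(4s^2)$ squares at each of $k$ scales proves (4). ∎

**Proof of the lower bound in Theorem 3.6.** Take any $\varepsilon$-scheme with finite traffic $\mathcal T$. Let $r_e$ be the number of bits sent on the directed link $e$. For a threshold $t\in[-b^2,b^2]$, let $S=\{v:\varphi_v>t\}$. Then
$$nH=H(x)\le H(\varphi)+H(x_S\mid\varphi)+H(x_{S^c}\mid\varphi).$$

Given $\varphi$, the set $S$ is fixed. Entropy is at most cross-entropy, so
$$H(x_{S^c}\mid\varphi)\le\mathbb E\sum_{v\notin S}\iota_v.$$

The outputs in $S$ are determined by the memory in $S$ and the strings on the links entering $S$. This holds because the programs are deterministic and their reads block (Kahn, 1974). A string of length $r_e$ has a self-delimiting description of $2r_e+1$ bits. Together with Fano's inequality, this gives
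$$H(x_S\mid\varphi)\le\mathbb E\sum_{v\in S}m_v+\mathbb E\sum_{e\text{ enters }S}(2r_e+1)+1+\varepsilon n\log\sigma .$$

Combining the three inequalities with property (3),
$$\mathbb E\sum_{v\in S}(\iota_v-m_v)\le\mathbb E\sum_{e\text{ enters }S}(2r_e+1)+\frac n{b^2}+1+\varepsilon n\log\sigma .$$

Now integrate over $t\in[-b^2,b^2]$. Because the $m_v$ are fixed and $\mathbb E\varphi_v=0$, the left side becomes
$$\mathbb E\sum_v(\varphi_v+b^2)(\iota_v-m_v)\ge\mathbb E\sum_v\varphi_v\xi_v-b^2\varepsilon n .$$
On the right, each of the at most $4n$ links enters $S$ for a set of thresholds of measure at most $2$. Since $b^2\varepsilon\le1$ and $b^2\le n$, the right side integrates to at most $4\mathcal Tn+O(n)$.

Property (4) now yields
$$\mathcal T\ge\Omega(\sqrt k)-O(1)=\Omega\big(\sqrt{\log(1/\varepsilon)}\big).\qquad∎$$

## Appendix D. Theoretical Analysis of Prefix Caching

**Proof of Theorem 3.7.** Let $H_i=H(X_i)=\Theta(n)$, and let $\ell_i$ be the length of the LinZip file of $X_i$. Corollary 3.5 gives $\mathbb E\ell_i/H_i\le1+O(1/n)$. Define
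$$a_t(i)=I(X_i;Z_t\mid X_{<i}),\qquad b_t(i)=I(X_i;Z_{t-1},Y_t\mid X_{<i}).$$
These numbers lie in $[0,H_i]$. By data processing, $b_t(i)\ge\max\{a_{t-1}(i),a_t(i)\}$. By independence, $b_t(i)=H_i$ whenever expert $i$ is requested at step $t$. The chain rule gives
$$\sum_ia_t(i)\le H(Z_t),\qquad\sum_i\big(b_t(i)-a_{t-1}(i)\big)\le H(Y_t\mid Z_{t-1}).$$

At step $t$, extend the cached prefix of file $i$ to $\lfloor\ell_ib_t(i)/H_i\rfloor$ bits. Every requested file is now complete and can be decoded. Then truncate each prefix to $\lfloor\ell_ia_t(i)/H_i\rfloor$ bits.

Taking expectations gives both bounds, since rounding adds at most one bit of reading per expert. The numbers $a_t(i)$ and $b_t(i)$ depend only on the coded scheme's rules up to step $t$. Hence the prefix scheme is online whenever the coded scheme is. ∎
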